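\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\vphi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\tr}{tr}

\title[Riemannian Stationarity]{On Riemannian Stationarity of Mirror Descent without Cubic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask in which dually flat geometries mirror descent makes the Riemannian gradient small for every objective. In dimension at least two, relative smoothness alone suffices if and only if the potential is uniformly differentiable in its own Hessian metric. This excludes the Shannon and von Neumann entropies. The answer changes for objectives that are convex or satisfy a two-sided relative Hessian bound: a uniform bound on the sum of the squared gradient norms holds if and only if the central second differences of the dual potential dominate the metric. We verify this in every regular exponential family, classical or quantum, and obtain dimension-free $O(1/N)$ bounds, and $O(1/N^2)$ bounds in the convex case, with no assumption on the cubic tensor. The criterion also holds for the entropy on polytopes, but fails on a three-dimensional spectrahedron.
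\end{abstract}

\maketitle

\section{Introduction}

A step of Euclidean gradient descent decreases a smooth objective by a fixed multiple of the squared gradient norm. For mirror descent with potential $\vphi$, the role of smoothness is played by the relative bound
\[
    \partial^2 f\preceq L\,\partial^2\vphi
\]
of~\cite{BBT,LFN}, and the natural norm of the gradient is that of the Hessian metric $g=\partial^2\vphi$. Elshiaty and Petra~\cite{EP} observed that the decrease then controls the gradient in a metric averaged along the step, which can be much smaller than the metric at the iterate. For the negative entropy and $f(x)=\sqrt x$, the Riemannian gradient norm does not tend to zero. They restore convergence by bounding the cubic tensor along the trajectory.

Such a bound involves the objective and the iterates. We ask instead which \emph{potentials} guarantee Riemannian stationarity for all objectives at once. There are two different answers, depending on whether $\partial^2f$ is also bounded below by a multiple of $g$. Without a lower bound, the condition is restrictive and forces $g$ to be complete (Theorem~\ref{thm:one}). With one, each step controls the next gradient along the \emph{reflection} of the next step. The metric may then shrink arbitrarily fast in the direction of descent, provided that it does not also shrink in the opposite direction (Theorem~\ref{thm:two}). Exponential families have this property.

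\subsection*{Related Work}
Stationarity of nonconvex Bregman methods is usually measured through a proximal step or an envelope~\cite{DDM,FH,ZH}. These measures are compared with the Euclidean gradient norm in~\cite{Zhang}, under a conditioning assumption on the potential. The two results closest to ours concern the Riemannian norm. One is the cubic criterion~\cite[Theorem~4.3]{EP}, which for the entropy is verified through an upper bound on the components of $\partial f(x_k)$. The other is~\cite[Proposition~4]{CS}, for the entropy on a polyhedron. It assumes that $f$ is continuously differentiable up to the boundary, and its constants depend exponentially on a local gradient bound. We need no gradient bound, and use instead a lower relative Hessian bound as in~\cite{BSTV}.

For convex $f$, our reflected-step estimate~\eqref{eq:back} is the Bregman cocoercivity inequality~\cite[Lemma~3]{DEH} at consecutive iterates, rearranged by the three-point identity. Its Euclidean form is standard in tight analyses of gradient descent; see~\cite{TV}. The quantity we telescope is the Bregman forward--backward envelope~\cite{ATP}. The quantum results use Stahl's theorem~\cite{Stahl}, formerly the BMV conjecture, and its extension in~\cite{Hei}.

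\subsection*{Contribution and Organisation}
We are not aware of earlier necessary and sufficient conditions on the potential for Riemannian stationarity of mirror descent. Our results fall into two groups.
\begin{enumerate}
\item \textit{Characterization of the potentials.}
\begin{enumerate}
\item \textit{Relative smoothness alone.} In dimension at least two, the Riemannian gradient tends to zero for all objectives exactly when $\vphi$ is uniformly differentiable with respect to $g$; see Theorem~\ref{thm:one}.
\item \textit{Convex and two-sided objectives.} A uniform summability bound is equivalent to a lower bound on the central differences of $\vphi^*$; see Theorem~\ref{thm:two}.
\end{enumerate}
\item \textit{Entropic geometries.}
\begin{enumerate}
\item \textit{Dimension-free rates.} A sign condition on $\partial^4\vphi^*$ gives the sharp Euclidean constants for convex objectives. Every exponential family attains the resulting rates asymptotically; see Theorems~\ref{thm:quartic} and~\ref{thm:exp}.
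\item \textit{Linear constraints.} The criterion survives linear constraints on probability vectors, but not on density matrices; see Section~\ref{sec:constraints}.
\end{enumerate}
\end{enumerate}
Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:char} contains the characterizations, and Section~\ref{sec:entropy} the applications. Two auxiliary constructions are deferred to the appendix.

\subsection*{Notation}
Derivatives in affine coordinates are denoted by $\partial$. For a primal displacement $u$ and a dual displacement $v$, we put
\[
    \|u\|_x^2:=\la u,g(x)u\ra,\qquad |v|_x^2:=\la v,g(x)^{-1}v\ra .
\]
The Riemannian gradient norm is thus $\|\grad f(x)\|=|\partial f(x)|_x$.

\section{Geometric Setting}\label{sec:setting}

\subsection{Potentials}
Throughout, $\vphi:\R^n\to(-\infty,+\infty]$ is a lower semicontinuous Legendre function, smooth with positive-definite Hessian $g$ on $M=\intr\dom\vphi$, and $M^*=\dom\vphi^*$ is open. The dual coordinate $\eta_x=\partial\vphi(x)$ is then a diffeomorphism from $M$ onto $M^*$, with $\partial^2\vphi^*(\eta_x)=g(x)^{-1}$; see~\cite[Theorem~26.5]{Roc}. The divergence
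\[
    D(y,x):=\vphi(y)-\vphi(x)-\la\eta_x,y-x\ra\in[0,\infty]
\]
is defined for $x\in M$ and $y\in\R^n$. It satisfies the three-point identity
\begin{equation}\label{eq:three}
    D(y,w)=D(y,z)+D(z,w)-\la\eta_w-\eta_z,y-z\ra .
\end{equation}

\subsection{Forward and central differences}
For $x\in M$ and $v\in\R^n$, let
\begin{equation}\label{eq:E}
    E_x(v):=\vphi^*(\eta_x+v)-\vphi^*(\eta_x)-\la x,v\ra
    =\sup_{y\in M}\bigl\{\la v,y-x\ra-D(y,x)\bigr\}.
\end{equation}
The functions $E_x$ and $u\mapsto D(x+u,x)$ are conjugate to each other, and $E_x(\eta_z-\eta_x)=D(x,z)$. By convexity, $E_x(tv)/t$ is nondecreasing in $t>0$. The \emph{central difference} is
\[
    Q_x(v):=E_x(v)+E_x(-v)=\vphi^*(\eta_x+v)+\vphi^*(\eta_x-v)-2\vphi^*(\eta_x).
\]
Let $q(t):=\la v,\partial^2\vphi^*(\eta_x+tv)v\ra$ be the squared speed of the dual geodesic through $x$, so that $q(0)=|v|_x^2$. Whenever the left-hand sides are finite,
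\begin{equation}\label{eq:int}
    E_x(v)=\int_0^1(1-t)\,q(t)\,dt,\qquad Q_x(v)=\int_{-1}^1(1-|t|)\,q(t)\,dt .
\end{equation}

\subsection{Objectives and mirror steps}
For $0\le\ell\le\infty$ and $0\le L<\infty$, let $\F(\ell,L)$ consist of the smooth functions $f:M\to\R$ that are bounded below and satisfy
\[
    -\ell g\preceq\partial^2f\preceq Lg .
\]
The case $\ell=\infty$ is relative smoothness alone, $\ell=0$ adds convexity, and $\ell=L$ is the norm form of~\cite[Theorem~3.1]{EP}. Integration along segments gives, with the lower bound omitted if $\ell=\infty$,
\begin{equation}\label{eq:taylor}
    -\ell D(y,x)\le f(y)-f(x)-\la\partial f(x),y-x\ra\le LD(y,x).
\end{equation}

The step size $\alpha>0$ always satisfies $\alpha L\le1$. Mirror descent is the iteration $\eta_{x_{k+1}}=\eta_{x_k}-\alpha G_k$, where $G_k:=\partial f(x_k)$. We set
\[
    \Delta:=f(x_0)-\inf f,\qquad \Phi_k:=f(x_k)-\tfrac1\alpha E_{x_k}(-\alpha G_k).
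\]
By~\eqref{eq:E}, $\Phi_k$ is the infimum of the model $f(x_k)+\la G_k,y-x_k\ra+\frac1\alpha D(y,x_k)$, which majorizes $f$. Hence $\Phi_k\ge\inf f$. In particular $\eta_{x_k}-\alpha G_k\in M^*$, so every step is well defined. The model is minimized at $x_{k+1}$ and differs from $\vphi/\alpha$ by an affine function. Therefore
\begin{equation}\label{eq:model}
    f(y)\le f(x_k)+\la G_k,y-x_k\ra+\tfrac1\alpha D(y,x_k)=\Phi_k+\tfrac1\alpha D(y,x_{k+1}).
\end{equation}
Taking $y=x_{k+1}$ and summing yields the classical estimate
\begin{equation}\label{eq:forward}
    \sum_{k\ge0}E_{x_k}(-\alpha G_k)\le\alpha\Delta .
\end{equation}
For $\ell<\infty$, our bounds are expressed through
\[
    \beta:=\frac{\alpha}{1+\alpha\ell},\qquad
    D_0:=\lim_{\delta\downarrow0}\ \inf\{D(y,x_0):f(y)\le\inf f+\delta\}.
\]
If $f$ has a minimizer $x^\star$, then $D_0\le D(x^\star,x_0)$.

\section{Geometric Characterization of Riemannian Stationarity}\label{sec:char}

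Each of our two main results identifies a property of mirror descent with a condition on $\vphi^*$ and with a condition on $\vphi$.

\begin{theorem}[Relative smoothness alone]\label{thm:one}
For $n\ge2$, the following are equivalent:
\begin{enumerate}
\item[(V)] the vanishing gradient property: $\|\grad f(x_k)\|\to0$ for all $L$, all $f\in\F(\infty,L)$, all $\alpha$ with $\alpha L\le1$, and all $x_0\in M$;
\item[(F)] the forward form: for each $\eps>0$ there is $\delta>0$ such that, for all $x$ and $v$, $E_x(v)\le\delta$ implies $|v|_x\le\eps$;
\item[(U)] uniform differentiability: as $r\to0$,
\[
    \rho(r):=\sup\{D(x+u,x):x\in M,\ \|u\|_x\le r\}=o(r).
\]
\end{enumerate}
If they hold, then $\dom\vphi=M$ and the metric $g$ is complete.
\end{theorem}

Condition (U) holds for self-concordant potentials~\cite[Section~4.1]{Nes}. It also holds on $M=\R^n$ whenever $I\preceq g\preceq 2I$, however large the cubic tensor is. It fails for the Shannon and von Neumann entropies, which are finite on the boundary. These are covered by the second result.

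\begin{theorem}[Convex and two-sided objectives]\label{thm:two}
For $n\ge1$, the following are equivalent, with positive constants depending only on $\vphi$:
\begin{enumerate}
\item[(S)] the summability bound: there is $b$ such that, for all $\ell,L<\infty$, all $f\in\F(\ell,L)$, all $\alpha$ with $\alpha L\le1$, and all $x_0\in M$,
\[
    \sum_{k\ge1}\|\grad f(x_k)\|^2\le b\,(\Delta/\beta+\Delta^2);
\]
\item[(O)] the one-step bound: there is $b$ such that $\|\grad f(x_1)\|^2\le b(\Delta+\Delta^2)$ for $\alpha=1$, $f=\frac12D(\cdot,z)$, and all $z,x_0\in M$;
\item[(Q)] the central form: there are $c,r$ such that $Q_x(v)\ge c|v|_x^2$ whenever $|v|_x\le r$;
\item[(D)] the difference form: there are $c',r'$ such that every $u$ with $\|u\|_x\le r'$ can be written as $u=y-z$ with $D(y,x)+D(z,x)\le c'\|u\|_x^2$.
\end{enumerate}
\end{theorem}

The primal conditions display the gap between the two theorems. Under (U), a small metric ellipsoid at $x$ lies in the Bregman ball $B=\{D(\cdot,x)\le1\}$. Under (D), it need only lie in $x+B-B$, and may therefore protrude from the domain.

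\begin{remark}[Scope]
Theorem~\ref{thm:two} characterizes bounds that are uniform in $f$. We do not claim that (Q) is necessary for convergence with each convex $f$ separately. The sum in (S) must omit $k=0$: for the entropy on $(0,\infty)$, $f(x)=tx$ and $x_0=1/t$ give $\Delta=1$ and $\|\grad f(x_0)\|^2=t$. Finally, a small Riemannian gradient need not certify first-order optimality at the boundary; compare~\cite{CLS}.
\end{remark}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:one}}{Proof of the first characterization}}
The main task is to turn a failure of (F) into a single objective and a single trajectory that violate (V). We distinguish two cases.

\subsubsection{Potentials that are finite at a boundary point}
Here the mechanism of the example $f(x)=\sqrt x$ in~\cite{EP} is always available.

\begin{proposition}\label{prop:boundary}
If $\dom\vphi\ne M$, then for every $x_0\in M$ there is $f\in\F(\infty,0)$ whose iterates with $\alpha=1$ satisfy $\limsup_k\|\grad f(x_k)\|=\infty$.
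\end{proposition}

\begin{proof}
Take $p\in\dom\vphi\setminus M$ and $a\neq0$ with $\lambda(x):=\la a,x-p\ra>0$ on $M$. For $t\ge0$, the function
\[
    \psi(t):=\vphi^*(\eta_{x_0}-ta)+t\la a,p\ra=\sup_x\{\la\eta_{x_0},x\ra-\vphi(x)-t\lambda(x)\}
\]
lies between $\la\eta_{x_0},p\ra-\vphi(p)$ and $\psi(0)$. Thus $\eta_{x_0}-ta$ is the dual coordinate of a point $x(t)\in M$. The function $m(t):=\lambda(x(t))=-\psi'(t)$ is positive and integrable, and $-m'(t)=|a|^2_{x(t)}>0$. Hence $m$ decreases to zero. Moreover $(1/m)'=-m'/m^2$ is unbounded as $t\to\infty$, since otherwise $m$ would dominate a multiple of $1/t$.

Put $t_0=0$ and $\sigma_j:=2^{-j}/m(t_j)$. Inductively choose $t_{j+1}$ with
\[
    t_{j+1}-t_j\ge\sigma_j,\qquad \sigma_{j+1}\ge2\sigma_j,\qquad -m'(t_{j+1})\ge8^{j+1}m(t_{j+1})^2 .
\]
Divide $[t_j,t_{j+1}]$ into equal steps of length $\tau_j\in[\sigma_j,2\sigma_j)$. Consider the step function on $(0,\infty)$ that equals $\tau_j$ on $(m(t_{j+1}),m(t_j)]$ and $\tau_0$ beyond $m(0)$. It is nonincreasing, and it is integrable at $0$ because $\tau_jm(t_j)\le2^{1-j}$. Smooth each jump on a sufficiently short interval to its right. This gives a smooth nonincreasing $\omega>0$, still integrable at $0$, with unchanged values at the images under $m$ of all division points.

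The function $f(x):=\int_0^{\lambda(x)}\omega$ is smooth, concave and positive, with $\partial f=\omega(\lambda)a$. Its iterates are the points $x(t)$ as $t$ runs through the division points. For $j\ge1$,
\[
    \|\grad f(x(t_j))\|^2=-\tau_j^2m'(t_j)\ge2^j. \qedhere
\]
\end{proof}

\subsubsection{Barrier potentials}
Suppose now that $\dom\vphi=M$. For compact $A\subset M$ and $c<\infty$, the sets
\begin{equation}\label{eq:proper}
    \{y:\min_{w\in A}D(y,w)\le c\}
    \quad\text{and}\quad
    B_c(A):=\{w:\min_{y\in A}D(y,w)\le c\}
\end{equation}
are compact subsets of $M$. Indeed, $\vphi^*$ is bounded on a neighborhood of $\partial\vphi(A)$, so by the Fenchel inequality $D(y,w)$ grows at least linearly in $y$, uniformly in $w\in A$. The first set is therefore bounded. It is closed in $\R^n$ by lower semicontinuity, and it lies in $\dom\vphi=M$. The same argument applies to the second set in dual coordinates.

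If (F) fails, there is $\eps>0$ with the following property. Call $(p,z)\in M\times M$ \emph{bad} if $|\eta_z-\eta_p|_p>\eps$. Then $D(p,z)$ takes arbitrarily small values on bad pairs. We shall steer mirror descent through infinitely many bad pairs, using very short steps between them. The first lemma supplies a route without shortcuts, and the second a smooth objective. Both are proved in Appendix~\ref{app}.

\begin{lemma}[Separated paths]\label{lem:paths}
Suppose that $n\ge2$, $\dom\vphi=M$, and (F) fails. There are a point $z_0$, bad pairs $(p_j,z_j)$ with $s_j:=D(p_j,z_j)\le2^{-j-2}$, and Lipschitz paths $\Gamma_j\subset M$ from $z_{j-1}$ to $p_j$ such that, for all $j\ge1$,
\begin{enumerate}
\item[(a)] $D(y,w)>s_j$ for all $(y,w)\in\Gamma_j\times\Gamma_{j+1}$ other than $(p_j,z_j)$;
\item[(b)] $D(y,w)>j$ for all $y\in\{z_0\}\cup\Gamma_1\cup\dots\cup\Gamma_{j-1}$ and $w\in\Gamma_{j+1}$.
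\end{enumerate}
\end{lemma}

\begin{lemma}[Smoothing]\label{lem:smooth}
Suppose that $\dom\vphi=M$. Let $(w_i)_{i\ge0}$ eventually leave every compact subset of $M$, let $(c_i)$ be bounded, and put $P_i:=c_i+D(\cdot,w_i)$. Assume that, for each $m$, the minimum $\min_iP_i(w_m)$ is attained at a unique index $i(m)$, and that $i(m)>m$. Then some $f\in\F(\infty,1)$ agrees with $P_{i(m)}$ near $w_m$ for every $m$.
\end{lemma}

\begin{proposition}\label{prop:barrier}
If $n\ge2$, $\dom\vphi=M$, and (F) fails, then (V) fails with $\alpha=L=1$.
\end{proposition}

\begin{proof}
The paths of Lemma~\ref{lem:paths} are pairwise disjoint and eventually leave every compact set. Bad pairs form an open set. By (a) and compactness, there is therefore $\delta_j>0$ such that every $(y,w)\in\Gamma_j\times\Gamma_{j+1}$ with $D(y,w)\le s_j+\delta_j$ is bad. Choose $0<e_j\le2^{-j-2}$ with $2e_j+e_{j+1}\le\delta_j$.

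On compact sets, $D$ is bounded by a multiple of the squared Euclidean distance. Subdividing $\Gamma_j$ finely and removing loops, we obtain a finite chain of distinct points from $z_{j-1}$ to $p_j$ whose consecutive divergences sum to less than $e_j$. Concatenate these chains into a sequence $(w_i)_{i\ge0}$. Set $c_0=0$ and choose $c_{i+1}$ successively with
\[
    c_i-c_{i+1}>D(w_i,w_{i+1}).
\]
Take the excess so small that $c_i$ drops by less than $e_j$ along the $j$-th chain, and by less than $s_j+e_j$ from $p_j$ to $z_j$. The total drop is then less than $1$. By avoiding countably many values at each choice, we also ensure that, for every $m$, the numbers $P_i(w_m)=c_i+D(w_m,w_i)$ are pairwise distinct.

These numbers tend to infinity with $i$ by~\eqref{eq:proper}, so there is a unique minimizing index $i(m)$. Since $P_{m+1}(w_m)<c_m\le P_i(w_m)$ for $i\le m$, we have
\begin{equation}\label{eq:jump}
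    i(m)>m,\qquad D(w_m,w_{i(m)})<c_m-c_{i(m)}<1 .
\end{equation}
Let $f$ be given by Lemma~\ref{lem:smooth}. Then $\partial f(w_m)=\eta_{w_m}-\eta_{w_{i(m)}}$, so the mirror step maps $w_m$ to $w_{i(m)}$. By (b) and~\eqref{eq:jump}, the trajectory from $w_0$ cannot skip a path. Hence, for each $j$, it contains a step from some $y\in\Gamma_j$ to some $w\in\Gamma_{j+1}$. By~\eqref{eq:jump}, $D(y,w)<s_j+2e_j+e_{j+1}\le s_j+\delta_j$. The pair $(y,w)$ is thus bad, which means that $\|\grad f(y)\|>\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By~\eqref{eq:forward}, (F) implies (V). By Propositions~\ref{prop:boundary} and~\ref{prop:barrier}, (V) implies both $\dom\vphi=M$ and (F).

Assume (F), and take $\eps,\delta$ as there. By convexity, $E_x(v)\ge\delta|v|_x/(2\eps)$ for $|v|_x\ge2\eps$. Conjugation gives $\rho(r)\le2\eps r$ for $r\le\delta/(2\eps)$, which is (U). Conversely, $E_x(v)\ge r|v|_x-\rho(r)$. Choosing $r$ with $\rho(r)\le\eps r/2$ gives (F) with $\delta=\eps r/2$.

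For completeness, fix $o\in M$ and $r>0$ with $\rho(r)\le1$, and let $h:=D(\cdot,o)$. For $\|u\|_x\le r$,
\[
    0\le h(x+u)\le h(x)+\la\partial h(x),u\ra+1 .
\]
Hence $\|\grad h\|\le(1+h)/r$, so $\ln(1+h)$ is Lipschitz for the Riemannian distance. Its sublevel sets are compact by~\eqref{eq:proper}, and so are all closed bounded sets.
\end{proof}

\subsection{\texorpdfstring{Proof of Theorem~\ref{thm:two}}{Proof of the second characterization}}
The following estimate holds for every potential. It replaces the forward difference in~\eqref{eq:forward} by the central one.

\begin{proposition}[Summability of central differences]\label{prop:central}
Let $f\in\F(\ell,L)$ with $\ell<\infty$. Then
\[
    \sum_{k\ge1}Q_{x_k}(\beta G_k)\le\beta\Delta .
\]
If $f$ is convex, then also $\sum_{k\ge1}k\,Q_{x_k}(\alpha G_k)\le D_0$.
\end{proposition}

\begin{proof}
Let $k\ge1$. The lower bound in~\eqref{eq:taylor} at $x_k$ and the upper model~\eqref{eq:model} of the preceding step give, for all $y\in M$,
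\[
    f(x_k)+\la G_k,y-x_k\ra-\ell D(y,x_k)\le f(y)\le\Phi_{k-1}+\tfrac1\alpha D(y,x_k).
\]
Both divergences are based at $x_k$, and $\ell+1/\alpha=1/\beta$. Taking the supremum over $y$ and using~\eqref{eq:E}, we obtain
\begin{equation}\label{eq:back}
    \tfrac1\beta E_{x_k}(\beta G_k)\le\Phi_{k-1}-f(x_k).
\end{equation}
Since $\beta\le\alpha$, we also have $\frac1\beta E_{x_k}(-\beta G_k)\le\frac1\alpha E_{x_k}(-\alpha G_k)=f(x_k)-\Phi_k$. Therefore
\[
    Q_{x_k}(\beta G_k)\le\beta(\Phi_{k-1}-\Phi_k),
\]
and the first claim follows from $\inf f\le\Phi_k$ and $\Phi_0\le f(x_0)$.

If $f$ is convex, we may take $\beta=\alpha$. The equality in~\eqref{eq:model} gives $\alpha(\Phi_k-f(y))\le D(y,x_k)-D(y,x_{k+1})$. Summation by parts yields
\[
    \sum_{k=1}^Nk\,Q_{x_k}(\alpha G_k)\le\alpha\sum_{k=0}^{N-1}(\Phi_k-\Phi_N)
    \le D(y,x_0)+\alpha N\bigl(f(y)-\inf f\bigr).
\]
Let $y$ run through a minimizing sequence with $D(y,x_0)\to D_0$, and then let $N\to\infty$.
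\end{proof}

Conversely, every central difference is realized by a convex objective, up to a constant factor.

\begin{lemma}\label{lem:realize}
If $Q_x(v)<\infty$, there are $z,x_0\in M$ such that $f=\frac12D(\cdot,z)$ and $\alpha=1$ give $x_1=x$, $G_1=v/4$ and $\Delta\le Q_x(v)$.
\end{lemma}

\begin{proof}
Let $\eta_z=\eta_x-v/2$ and $\eta_{x_0}=\eta_x+v/2$. Since $\partial f(y)=(\eta_y-\eta_z)/2$, we get $G_0=v/2$, $x_1=x$ and $G_1=v/4$. By~\eqref{eq:int},
\[
    \Delta\le\tfrac12\bigl(D(x_0,z)+D(z,x_0)\bigr)=\tfrac12\la v,x_0-z\ra=\tfrac12\int_{-1/2}^{1/2}q(t)\,dt\le Q_x(v). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Assume (Q), and put $t_k:=\beta\|\grad f(x_k)\|$. By convexity, $Q_x(v)\ge c\min\{|v|_x^2,r|v|_x\}$ for all $v$. Proposition~\ref{prop:central} thus gives $\sum_{k\ge1}\min\{t_k^2,rt_k\}\le\beta\Delta/c$. In particular $t_k/r\le\max\{1,\beta\Delta/(cr^2)\}$ for $k\geq 1$, and hence
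\begin{equation}\label{eq:explicit}
    \sum_{k\ge1}\|\grad f(x_k)\|^2\le\max\Bigl\{\frac{\Delta}{c\beta},\ \frac{\Delta^2}{c^2r^2}\Bigr\}.
\end{equation}
This proves (S), which implies (O). If (O) holds and $Q_x(v)\le1$, Lemma~\ref{lem:realize} gives $|v|_x^2/16\le2bQ_x(v)$. Thus $Q_x(v)\ge\min\{1,|v|_x^2/(32b)\}$ for all $v$, which implies (Q).

Both summands of $Q_x$ are finite near $0$. By~\cite[Theorem~16.4]{Roc}, its conjugate is
\[
    Q_x^*(u)=\min\{D(y,x)+D(z,x):y-z=u\}.
\]
Under (Q), the bound $Q_x(v)\ge c\min\{|v|_x^2,r|v|_x\}$ gives $Q_x^*(u)\le\|u\|_x^2/(4c)$ for $\|u\|_x\le cr$. This is (D). Under (D), we have $Q_x(v)\ge t|v|_x-c't^2$ for $0\le t\le r'$. Taking $t=|v|_x/(2c')$ gives (Q) with
\begin{equation}\label{eq:const}
    c=\frac1{4c'},\qquad r=2c'r'. \qedhere
\end{equation}
\end{proof}

Some condition on the potential is needed even for linear objectives and complete metrics.

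\begin{example}
Let $n=1$ and $M^*=\R$. Let $(\vphi^*)''$ be smooth and integrable, at least $1/(1+\eta^2)$ everywhere, and at least $1$ at the integers. Then $M$ is a bounded interval and $g$ is complete. For $f(x)=x$, $\alpha=1$ and $\eta_{x_0}=0$, we have $\|\grad f(x_k)\|^2=(\vphi^*)''(-k)\ge1$ for all $k$.
\end{example}

\section{Mirror Descent in Entropic Geometries}\label{sec:entropy}

In this section, $f\in\F(\ell,L)$ with $\ell<\infty$.

\subsection{Quartic positivity and Euclidean constants}
In dual coordinates, the cubic tensor is $C=-\partial^3\vphi^*$. It cancels in the expansion
\[
    Q_x(tv)=t^2|v|_x^2+\tfrac{t^4}{12}\,\partial^4\vphi^*(\eta_x)[v,v,v,v]+O(t^6).
\]
The first correction is governed by its dual covariant derivative $\nabla^*C=-\partial^4\vphi^*$, and only the sign of this term is needed.

\begin{theorem}[Stationarity under quartic positivity]\label{thm:quartic}
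The inequality $Q_x(v)\ge|v|_x^2$ holds for all $x,v$ if and only if $\partial^4\vphi^*[v,v,v,v]\ge0$ on $M^*$ for all $v$. In this case,
\begin{equation}\label{eq:sum}
    \sum_{k\ge1}\|\grad f(x_k)\|^2\le\Bigl(\frac1\alpha+\ell\Bigr)\Delta .
\end{equation}
If $f$ is convex, then also
\begin{equation}\label{eq:wsum}
    \sum_{k\ge1}k\,\|\grad f(x_k)\|^2\le\frac{D_0}{\alpha^2},
    \qquad
    \min_{1\le k\le N}\|\grad f(x_k)\|^2\le\frac{2D_0}{\alpha^2N(N+1)} .
\end{equation}
\end{theorem}

\begin{proof}
Necessity follows from the expansion above. Conversely, the quartic condition makes $q$ convex, so~\eqref{eq:int} and Jensen's inequality give $Q_x(v)\ge q(0)$. The bounds follow from Proposition~\ref{prop:central}.
\end{proof}

The condition holds for the negative entropy on $\R^n_{++}$, where $\vphi^*(\eta)=\sum_ie^{\eta_i}$. It holds for $-\ln\det$, whose conjugate has the form $\mathrm{const}-\sum_i\ln(1+t\lambda_i)$ along lines. It also holds for $\tr(X\ln X-X)$, where $\vphi^*(\eta)=\tr e^\eta$. Indeed, for Hermitian $A,B$ and smooth $h:\R\to\R$ with $h^{(4)}\ge0$, the function $t\mapsto\tr h(A+tB)$ has nonnegative fourth derivative~\cite[Corollary~1.2]{Hei}.

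\begin{remark}[Sharpness]
For $\ell=0$, the constants in~\eqref{eq:sum} and~\eqref{eq:wsum} are optimal even for $\vphi(x)=x^2/2$. Take $f\in\F(0,L)$ with unique minimizer $0$ and $f'=1$ on a half-line, and start from $x_0=N\alpha$. Then $\Delta=N\alpha+O(1)$, $D_0=N^2\alpha^2/2$, and the first $N-O(1)$ gradients equal $1$.

For the entropy on $(0,\infty)$, the linear dependence on $\ell$ is necessary. Let $h\ge0$ be smooth with $0\le h'\le\ell$ and $h(t)=1+\ell t$ for $t\ge0$. The function $f(x):=\int_0^xh(-\ln s)\,ds$ belongs to $\F(\ell,0)$. For $\alpha=x_0=1$,
\[
    \Delta=1+\ell,\qquad x_1=e^{-1},\qquad \|\grad f(x_1)\|^2=e^{-1}(1+\ell)\Delta .
\]
Here $G_k=(1+\ell)^k$, so for $\ell>0$ the cubic condition of~\cite[Theorem~4.3]{EP} fails, while~\eqref{eq:sum} applies.
\end{remark}

\subsection{Exponential families}
A regular minimal exponential family has dual potential $\vphi^*(\eta)=\ln\int e^{\la\eta,T\ra}d\mu$, with open domain and positive-definite Hessian. The primal coordinate is the mean parameter, and $g$ is the Fisher metric. A quantum exponential family has
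\[
    \vphi^*(\eta)=\ln\tr\exp\Bigl(H_0+\sum_{i=1}^n\eta_iH_i\Bigr),
\]
where the matrices $H_i$ are Hermitian and $I,H_1,\dots,H_n$ are linearly independent. Its metric is the Bogoliubov--Kubo--Mori metric. Quartic positivity may fail in these families, but the central difference is never smaller than it is for a fair coin.

\begin{theorem}[Stationarity in exponential families]\label{thm:exp}
In every such family, classical or quantum,
\begin{equation}\label{eq:cosh}
    Q_x(v)\ge2\ln\cosh|v|_x ,
\end{equation}
with equality for the Bernoulli family at $x=1/2$. Consequently, (S) holds with an absolute constant, and
\[
    \min_{1\le k\le N}\|\grad f(x_k)\|^2\le\frac{e^{\beta\Delta/N}-1}{\beta^2}.
\]
If $f$ is convex, the minimum is also at most $\alpha^{-2}\bigl(e^{2D_0/(N(N+1))}-1\bigr)$.
\end{theorem}

\begin{proof}
We first show that $E_x(tv)=\ln\EE e^{tY}$ for a centered random variable $Y$. In the classical case, take $Y=\la v,T-x\ra$ under the distribution with mean $x$. In the quantum case we use Stahl's theorem~\cite{Stahl}: for Hermitian $A$ and positive semidefinite $B$, the function $t\mapsto\tr e^{A-tB}$, $t\ge0$, is the Laplace transform of a compactly supported positive measure. After adding a multiple of $I$ to $B$ and continuing analytically, such a representation holds for all Hermitian $B$ and all real $t$. Reflecting, normalizing and centering the measure gives the law of $Y$.

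In both cases, $Y$ has variance $\sigma^2=|v|_x^2$. Let $Y'$ be an independent copy and $Z=Y-Y'$. Then $e^{Q_x(v)}=\EE e^Z=\EE\cosh Z$, and
\[
    \EE Z^2=2\sigma^2,\qquad \EE Z^4=2\EE Y^4+6\sigma^4\ge8\sigma^4 .
\]
For $\sigma>0$, the ratios $\EE Z^{2j+2}/\EE Z^{2j}$ are nondecreasing by Cauchy--Schwarz. Hence $\EE Z^{2j}\ge\frac12(2\sigma)^{2j}$ for all $j\ge1$, and
\[
    \EE\cosh Z\ge\tfrac12(1+\cosh2\sigma)=\cosh^2\sigma .
\]
Equality holds if $Y=\pm\sigma$. This proves~\eqref{eq:cosh}, and thus (Q) with absolute constants. The two rates follow from Proposition~\ref{prop:central} and $\cosh^2\sigma\ge1+\sigma^2$.
\end{proof}

For example, consider exponentiated gradient descent on probability vectors or density matrices of order $m$, started at the uniform state. Then $D_0\le\ln m$. For convex $f$ and $\alpha=1/L$, the smallest squared gradient norm among $x_1,\dots,x_N$ is at most $(2+o(1))L^2\ln m/N^2$.

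\subsection{Linear constraints: the difference form and its failure}\label{sec:constraints}
We now restrict an entropy to an affine subspace, which we identify with $\R^n$. The conjugate is no longer explicit, so we verify (D).

\begin{theorem}[Polytopes]\label{thm:polytope}
Let $P$ be the intersection of the probability simplex with an affine subspace containing a strictly positive probability vector. Let $\vphi(x)=\sum_ix_i\ln x_i$ on $P$, and let $\gamma$ be the smallest nonzero coordinate of a vertex of $P$. Then
\[
    \sum_{k\ge1}\|\grad f(x_k)\|^2\le\frac1\gamma\max\Bigl\{\frac{4\Delta}{\beta},\ \Delta^2\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $x\in M$, and let $u$ be tangent to $P$ with $\|u\|_x^2=\sum_iu_i^2/x_i\le\gamma$. Write $x=\sum_p\lambda_pp$ as a convex combination of vertices, and put $m_p:=\max\{|u_i|/x_i:p_i>0\}$. Since $\sum_{p:\,p_i>0}\lambda_p\le x_i/\gamma$,
\[
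    \sum_p\lambda_pm_p^2\le\sum_i\frac{u_i^2}{x_i^2}\sum_{p:\,p_i>0}\lambda_p\le\frac{\|u\|_x^2}{\gamma}\le1 .
\]
In particular $t:=\sum_p\lambda_pm_p\le1$. Define the tangent vector
\[
    w:=\sum_p\lambda_pm_p(p-x)=\sum_p\lambda_p(m_p-t)\,p .
\]
Then $x_i+w_i\ge\sum_p\lambda_pm_pp_i\ge|u_i|$, so $y:=x+w+u$ and $z:=x+w-u$ belong to $P$. Cauchy--Schwarz gives $w_i^2\le x_i\sum_p\lambda_pp_i(m_p-t)^2$, whence
\[
    \|w\|_x^2\le\sum_p\lambda_p(m_p-t)^2\le\|u\|_x^2/\gamma .
\]
The inequality $\ln s\le s-1$ implies $D(y,x)\le\|y-x\|_x^2$, and likewise for $z$. Therefore
\[
    D(y,x)+D(z,x)\le2\|w\|_x^2+2\|u\|_x^2\le\|2u\|_x^2/\gamma .
\]
As $y-z=2u$, this is (D) with $c'=1/\gamma$ and $r'=2\sqrt\gamma$. Now apply~\eqref{eq:const} and~\eqref{eq:explicit}.
\end{proof}

There is no analogous theorem for density matrices, because a spectrahedron can have arbitrarily short edges.

\begin{example}[A spectrahedron]
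Let $\vphi(X)=\tr X\ln X$ on the three-dimensional set of real symmetric $4\times4$ matrices
\[
    X=B\oplus(y)\oplus(z)\succeq0,\qquad \tr X=1,\qquad y+z=B_{22},
\]
where $B$ is a $2\times2$ block. For $0<\theta<\pi/2$, let $e=(-\sin\theta,\cos\theta)$. The functional $a(X):=\la e,Be\ra$ is nonnegative. It vanishes exactly on an edge, along which $B$ is constant and
\[
    y+z=\eps:=\frac{\sin^2\theta}{1+\sin^2\theta}.
\]
Put $v(X):=y-z$. Up to an affine function of $t$,
\[
    \psi_s(t):=\max_X\{t\,v(X)-s\,a(X)-\vphi(X)\}
\]
is the restriction of $\vphi^*$ to a line with direction $v$. By compactness, as $s\to\infty$ it decreases to the maximum over the edge, which is $\eps\ln\cosh t+\mathrm{const}$. By convexity, the convergence is locally uniform.

There is $t_s\in[-1,1]$ with $\psi_s''(t_s)=\psi_s(1)+\psi_s(-1)-2\psi_s(0)$, and this quantity tends to $2\eps\ln\cosh1>\eps/2$. Let $x\in M$ be the maximizer for the parameters $(s,t_s)$, and let $\tau=\eps^{-3/4}$. Since $\ln\cosh$ is $1$-Lipschitz, for large $s$ we have
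\[
    Q_x(\tau v)\le3\eps\tau=3\eps^{1/4},\qquad |\tau v|_x^2\ge\tfrac12\eps^{-1/2}.
\]
Letting $\theta\to0$ shows that (Q) fails. By Lemma~\ref{lem:realize}, there are convex objectives $\frac12D(\cdot,Z)$ and starting points for which $\Delta\to0$ while $\|\grad f(x_1)\|\to\infty$.
\end{example}

\section{Conclusion}

Under relative smoothness alone, Riemannian stationarity of mirror descent is decided by the forward differences of the dual potential, and it requires a complete metric. Under any finite lower relative Hessian bound, uniform summability is decided by the central differences, in which the cubic term cancels. This gives dimension-free rates in classical and quantum exponential families without gradient bounds.

Two questions remain. Our construction for barrier potentials uses the step size $1/L$, and we have not shown that (F) remains necessary when only shorter steps are allowed. We have also not determined the potentials for which the gradient tends to zero for each convex objective, without uniformity.

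\appendix
\section{Proofs of auxiliary results}\label{app}

\subsection{Separated paths}
\begin{proof}[Proof of Lemma~\ref{lem:paths}]
If $D(p,z)\to0$ along a sequence of bad pairs, then $z$ eventually leaves every compact set. Otherwise, by~\eqref{eq:proper}, both $p$ and $z$ would converge in $M$ along a subsequence, necessarily to the same point, contradicting badness.

A \emph{dual ray} from $z$ is a set $\{w\in M:\eta_w=\eta_z+td,\ t\ge0\}$ with $d\ne0$. It leaves every compact subset of $M$. Fix $z_0\in M$ and a dual ray $R_0$ from $z_0$, and write $A_j:=\{z_0\}\cup\Gamma_1\cup\dots\cup\Gamma_j$. For $j\ge1$, we construct $\Gamma_j$ together with a dual ray $R_j$ from $z_j$ such that
\begin{equation}\label{eq:ind}
    D>s_j\ \text{ on }(\Gamma_j\times R_j)\setminus\{(p_j,z_j)\},
    \qquad D>j\ \text{ on }A_{j-1}\times R_j .
\end{equation}

Suppose that this has been done up to an index $j\ge0$. Let $K\subset M$ be compact and convex with $B_{j+1}(A_j)\subset\intr K$. Then $\intr K$ contains $A_j$ and $z_j$. By the first paragraph and~\eqref{eq:proper}, there is a bad pair $(p,z)$ with $s:=D(p,z)\le2^{-j-3}$ and
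\[
    D(z_0,z)>\max\{D(z_0,w):w\in B_{j+1}(K)\}.
\]
Since $n\ge2$, we can choose $d\ne0$ orthogonal to $z_0-z$ with $\la d,p-z\ra\le0$. The half-space $H:=\{y:\la d,y-z\ra\le0\}$ contains $z_0$, $z$ and $p$. Let $R$ be the dual ray from $z$ with direction $d$. By~\eqref{eq:three},
\begin{equation}\label{eq:pyth}
    D(y,w)\ge D(y,z)+D(z,w)\qquad(y\in H\cap M,\ w\in R).
\end{equation}
Taking $y=z_0$ shows that $R$ misses $B_{j+1}(K)$. Thus $D>j+1$ on $K\times R$. In particular, $K$ is disjoint from the compact convex set $S:=\{y:D(y,z)\le1\}$, whose interior contains $z$ and $p$.

Let $\Gamma_{j+1}$ consist of five pieces:
\begin{enumerate}
\item follow $R_j$ from $z_j$ until it first meets $\partial K$;
\item move within $\partial K$ to the segment $[z_0,z]$;
\item follow this segment to $\partial S$;
\item move within $\partial S\cap H$ to the primal ray from $z$ through $p$;
\item follow that ray inward to $p$.
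\end{enumerate}
The second and fourth pieces can be chosen Lipschitz, since radial projection identifies $\partial K$ with a sphere and $\partial S\cap H$ with a closed hemisphere, by bi-Lipschitz maps.

Set $(p_{j+1},z_{j+1},R_{j+1}):=(p,z,R)$. The first two pieces lie in $K$. The other three lie in $H$ and satisfy $D(y,z)>s$ except at $y=p$. Together with~\eqref{eq:pyth} and the bound on $K\times R$, this proves~\eqref{eq:ind} for $j+1$.

Finally, the first piece of $\Gamma_{j+1}$ lies in $R_j$, and the others avoid $\intr K\supset B_{j+1}(A_j)$. For $j\ge1$, properties (a) and (b) therefore follow from~\eqref{eq:ind}.
\end{proof}

\subsection{Smoothing}
We use the regularized maximum of~\cite[Chapter~I, \S5]{Dem}, written as an expectation.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For $i\ne i(m)$, consider the gap $d(m,i):=P_i(w_m)-P_{i(m)}(w_m)>0$. Since $P_{i(m)}(w_m)\le c_m$, it follows from~\eqref{eq:proper} that $d(m,i)\to\infty$ when one index is fixed and the other tends to infinity. Each index equals $i(m)$ for only finitely many $m$. We can therefore choose $\theta_i\in(0,1]$ such that
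\[
    \theta_i+\theta_{i(m)}<d(m,i)\qquad\text{whenever }i\ne i(m).
\]
Let $\xi_i$ be independent random variables with a smooth even density supported in $[-1,1]$, and define
\[
    f(y):=\EE\min_i\bigl(P_i(y)+\theta_i\xi_i\bigr)\ \ge\ \inf_ic_i-1 .
\]
On a compact set, $P_i\to\infty$ uniformly, so a fixed finite set of indices suffices for the minimum. There $f$ is a mollified minimum function composed with finitely many $P_i$, and hence smooth. Each $\vphi-P_i$ is affine, so $\vphi-f$ is an average of convex functions. Thus $\partial^2f\preceq g$. Near $w_m$, the index $i(m)$ attains the minimum for all values of the $\xi_i$, and so $f=P_{i(m)}$ there.
\end{proof}

\end{document}
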